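# Certifying Synthetic Network Generation via Triangle Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic networks are usually judged by comparing a few summary statistics with those of the observed network. Such agreement normally proves little, and existing motif guarantees for latent space generators assume that the fitted model is correct. In this paper, we ask in which direction the SyNGLER generator of Jiang et al. (2026) errs when its model is wrong, and we show that it errs toward too many triangles. For every sparse graphon bounded away from zero and infinity, the triangle excess is at least one quarter of the cubed spectral error of the fit, up to $O(r^{-1/2}+R^{-1})$. Here $r$ is the latent dimension and $R$ is the embedding radius. Both the constant $1/4$ and the rate $r^{-1/2}$ are optimal. If the graphon has only $k$ positive eigenvalues, the best fit uses at most $k-1$ dimensions, and the error term vanishes once $r\ge k-1$ and $R$ is large. In that case no clique or odd cycle is underproduced, and reproducing the triangle density forces the generator to reproduce every motif density. The four-cycle, the classical certificate in quasirandomness, does not have this property.

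## 1 Introduction

Latent space models (Hoff et al., 2002) offer a simple way to generate synthetic networks. One fits an embedding for each node, samples new embeddings that resemble the fitted ones, and draws edges from the model. Jiang et al. (2026) develop this approach under the name SyNGLER and evaluate it through degrees, eigenvalues and motif counts. Their appendix contains a suggestive pattern. On all four real networks, the triangle bias of the resampling generator increases with the latent dimension. At $r=6$, in units of $10^{-4}$, it equals $1.61$ on YouTube, $0.31$ on DBLP and $0.55$ on PolBlogs. On Yelp it rises from $-1.34$ at $r=2$ to $-0.30$ at $r=6$. This raises a question: *when the model is wrong, does the error have a direction, and what does a correct triangle count prove?*

Earlier work addresses neighboring questions. Levin and Levina (2019) and Jiang et al. (2026) prove consistency under a correct model. Shao and Le (2024) find a bootstrap bias in subgraph counts under a correct Chung–Lu model, whose relative size vanishes as degrees grow. Ma et al. (2020) analyze the fit when the true link kernel is positive semidefinite after centering. Closest to our setting, Davison and Austern (2023) identify the limit of misspecified inner-product embeddings with the solution of a convex problem over positive semidefinite kernels. We share this projection viewpoint, and study the networks generated from the fit.

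Triangles themselves have been studied from several sides. Gao and Lafferty (2017) and Jin et al. (2025) use triangle statistics to test Erdős–Rényi and block models. Seshadhri et al. (2020) and Chanpuriya et al. (2021) show that low-rank and edge-independent generators can produce too *few* triangles. Their obstruction concerns strong local clustering, which sparse graphons do not have. In quasirandomness, edges and four-cycles determine all motif densities, whereas edges and triangles do not (Chung et al., 1989). Positive semidefiniteness is known to yield motif inequalities and forcing statements relative to a *constant* kernel (Sidorenko, 2021; Bradač et al., 2024; Zhao, 2026).

In this work, we show that likelihood maximization places the fit above the unknown truth in the semidefinite order, up to a small error. The triangle count then measures the whole spectral error of the fit. Our main results give the optimal form of this statement in a fixed dimension, where the fitting problem is nonconvex, without smoothness or rank assumptions.

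Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples that mark their limits. Section 5 concludes. Proofs of the theorems are in the Appendix.

## 2 Synthetic Network Generation under Model Misspecification

### 2.1 Network Model and Generator

**Assumption 2.1 (observed network).** Let $(\Omega,\mu)$ be a standard probability space, and let $W:\Omega^2\to[b,B]$ be symmetric and measurable, with $0<b\le B<\infty$. Given i.i.d. $\xi_1,\dots,\xi_n\sim\mu$, the edges $A_{ij}$, $i<j$, are independent with probabilities $(1+o(1))w_nW(\xi_i,\xi_j)$, uniformly in $i,j$. We assume $w_n\to0$ and $nw_n\to\infty$.

Fix $r\ge1$ and $R\ge1$. SyNGLER fits the model
$$\operatorname{logit}\mathbb P(A_{ij}=1)=z_i\cdot z_j+\alpha_i+\alpha_j+\rho,\qquad z_i\in\mathbb R^r,$$
subject to $\sum_iz_i=0$, $\sum_i\alpha_i=0$ and $|z_i|^2+\alpha_i^2\le R^2$. Let $(\hat z,\hat\alpha,\hat\rho)$ be any global maximizer of the likelihood. SyNGLER then draws $n$ embeddings independently from a learned law $Q_n$ and generates $\tilde A$ from the model with intercept $\hat\rho$.

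**Assumption 2.2 (embedding generator).** The laws $Q_n$ are supported in a fixed ball. The 1-Wasserstein distance from $Q_n$ to the empirical law of the $(\hat z_i,\hat\alpha_i)$ is $o_p(1)$.

Resampling satisfies this assumption automatically. It also covers any bounded diffusion sampler that is consistent for its training distribution.

For a graph $H$ with $v(H)$ vertices and $e(H)$ edges, let $T_H(A)$ be the fraction of injective maps $V(H)\to[n]$ that send edges to edges, divided by $w_n^{e(H)}$. Call $H$ *admissible* if $n^{v(J)}w_n^{e(J)}\to\infty$ for every subgraph $J$ with an edge. Trees and cycles are always admissible. For admissible $H$,
$$T_H(A)\ \xrightarrow{p}\ t(H,W):=\int\prod_{uv\in E(H)}W(x_u,x_v)\,d\mu^{v(H)}.$$

### 2.2 Latent Envelopes

We identify a kernel $U$ with its integral operator on $L^2(\mu)$. Powers of kernels are operator powers, so $t(K_3,U)=\operatorname{tr}U^3$. Exponentials and square roots are pointwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and $L^p$ norms on $\Omega$ or $\Omega^2$. The Schatten norm is $\|U\|_{S_3}=(\sum_j|\lambda_j(U)|^3)^{1/3}$.

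Let $\mathcal M_r$ consist of the kernels
$$\pi(x,y)=L(x,y)+\alpha(x)+\alpha(y)+\rho,\qquad L(x,y)=z(x)\cdot z(y),$$
with $z:\Omega\to\mathbb R^r$ and $\alpha$ bounded. We always use a representation with $\int z=0$ and $\int\alpha=0$. Let $\mathcal M_{r,R}$ be the subset with $|z|^2+\alpha^2\le R^2$, and let $\mathcal E_\pi=\operatorname{span}(1,z_1,\dots,z_r)$. In the sparse limit, the negative log-likelihood becomes
$$F_W(\pi)=\langle e^\pi,1\rangle-\langle W,\pi\rangle .$$

**Definition 2.3.** A *latent envelope* of $W$ in dimension $s$ is a kernel $V=e^\pi$, $\pi\in\mathcal M_s$, such that $V-W\succeq0$ and $(V-W)f=0$ for all $f\in\mathcal E_\pi$.

These are the usual optimality conditions for minimizing $F_W$ with no limit on the dimension. If the model is correct, $W$ is its own envelope. In general, an envelope in finite dimension need not exist.

## 3 Theoretical Analysis

Assumptions 2.1 and 2.2 hold throughout. On $[n]$ with the uniform measure, define
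$$W_n(i,j)=W(\xi_i,\xi_j),\qquad \hat\pi(i,j)=\hat z_i\cdot\hat z_j+\hat\alpha_i+\hat\alpha_j+\hat\rho-\log w_n,\qquad \hat V_n=e^{\hat\pi}.$$
Our first theorem requires no relation between $W$ and the fitted model.

**Theorem 3.1.** *There is a constant $C$, depending only on $b$ and $B$, such that*
$$T_{K_3}(\tilde A)-T_{K_3}(A)\ \ge\ \tfrac14\|\hat V_n-W_n\|_{S_3}^3-C\left(r^{-1/2}+R^{-1}\right)-o_p(1).$$

The theorem limits how far the synthetic triangle count can fall short. It also shows that a small excess certifies the fit. The $S_3$ norm dominates the operator norm, so it bounds the error in every eigenvalue, in every cut density, and in the degree function in $L^2$. One count controls all of these, although $W$ is unknown.

The dependence on the dimension cannot be improved.

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. For every $r\ge1$ there is a kernel $W$ with values in $[1/2,3/2]$ such that, for every $R\ge Cr^{1/4}$,*
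$$T_{K_3}(\tilde A)-T_{K_3}(A)\le-c\,r^{-1/2}+o_p(1).$$

Thus, for $R\ge C\sqrt r$, the worst-case triangle shortfall over such kernels has exact order $r^{-1/2}$.

We next identify a large class on which there is no shortfall.

**Theorem 3.3.** *A kernel $W$ has at most one latent envelope. If $W$ has exactly $k<\infty$ positive eigenvalues, counted with multiplicity, it has a latent envelope in dimension $k-1$.*

This covers degree-corrected block models, mixed-membership models and generalized random dot product graphs. It allows infinitely many negative eigenvalues. The kernel $\log W$ can have infinite rank in these models, yet the best fit uses at most $k-1$ dimensions however many it is offered.

**Theorem 3.4.** *Suppose $W$ has a latent envelope $V$ with $\log V\in\mathcal M_{r,R_0}$, and let $R>R_0$. Then $T_H(\tilde A)\xrightarrow{p}t(H,V)$ for every admissible $H$. Moreover:*

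1. *If $H$ is a star, then $t(H,V)=t(H,W)$.*
2. *Let $H$ be obtained from a clique or an odd cycle by attaching $\ell\ge0$ leaves to each vertex. Then $t(H,V)\ge t(H,W)$.*
3. *If that clique or cycle has at least three vertices, equality holds only when $V=W$. For triangles,*
$$t(K_3,V)-t(K_3,W)\ge\tfrac14\|V-W\|_{S_3}^3. \tag{1}$$

Under these conditions, the ratio of synthetic to observed triangle counts converges to a limit that is at least one. The limit equals one exactly when the model is correct, and then every admissible motif is reproduced. The global clustering coefficient behaves in the same way, since two-stars are preserved.

The generator also cannot weaken community structure. Since $(V-W)1=0$, every measurable $S\subset\Omega$ satisfies
$$\langle 1_S,(V-W)1_{S^c}\rangle=-\langle 1_S,(V-W)1_S\rangle\le0 .$$
Hence no cut becomes denser.

## 4 Examples

**The constant $1/4$.** On the circle, let $V(x,y)=e^{\eta\cos(x-y)}$. The functions $\cos2x$ and $\sin2x$ have a common eigenvalue $a>0$, with $a=O(\eta^2)$. For small $\eta>0$, the kernel $W=V-4a\cos(2x-2y)$ is positive and has envelope $V$. The two eigenvalues change from $a$ to $-a$, so both sides of (1) equal $4a^3$. Since $r$ and $R$ can be arbitrarily large, the constant in Theorem 3.1 is also optimal.

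**The six connected four-node graphlets.** By Theorem 3.4, the star is preserved, and the path and $K_4$ are never underproduced. The other three can err in either direction.

Take three equal blocks, a positive function $\theta$, and $f\ne0$ with $\int f=0$. For small $\eta>0$, the kernel $W=\theta\otimes\theta-\eta f\otimes f$ has envelope $V=\theta\otimes\theta$. Put $m_j=\int\theta^j$ and $a_j=\int f\theta^{j-1}/m_j$, so that $a_1=0$. Then
$$t(H,V)-t(H,W)=\eta\Big(\prod_v m_{\deg v}\Big)\sum_{uv\in E(H)}a_{\deg u}a_{\deg v}+O(\eta^2).$$
For $\theta=(1,2,3)$, we can prescribe $(a_2,a_3)$ freely. The sum equals $4a_2^2$ for $C_4$, $a_2^2+2a_2a_3$ for the tailed triangle, and $a_3^2+4a_2a_3$ for the diamond. All three are positive at $(1,1)$, and the last two are negative at $(1,-1)$. For $\theta\equiv1$, the four-cycle difference is $-\eta^4\|f\|_2^8<0$.

Now fix $f$ with $a_2\ne0$, fix a small $\eta$, and move $\theta$ linearly from $(1,2,3)$ to $(1,1,1)$. At some point $t(C_4,V)=t(C_4,W)$ although $V\neq W$. Hence four-cycles do not certify the fit.

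**Finite-rank models.** Suppose $W$ has finite rank and equals its envelope. By (2) below and the density of polynomials, $e^\pi$ has infinite rank unless $z$ takes finitely many values. Thus $W$ is a degree-corrected block model. On every other finite-rank model, SyNGLER strictly overproduces triangles once $r$ and $R$ are large.

**An unbounded excess near Erdős–Rényi.** Let $p$ be a large prime, give $\Omega=\mathbb F_p^2$ the uniform measure, and put
$$K(x,y)=2\sum_{t=1}^{p-1}\cos\frac{2\pi\{(x_1-y_1)t+(x_2-y_2)t^2\}}{p}.$$
The frequencies $\pm(t,t^2)$ are distinct and nonzero. So $K$ is a projection of rank $2p-2$ with $K1=0$. Its diagonal is $2p-2$, and Gauss sums give $|K|\le2\sqrt p+2$ elsewhere. Set
$$\eta=p^{-3/5},\qquad N=\eta\,(p^21_{\{x=y\}}-1-K),\qquad V=\exp\Big(\frac{\log\{1+\eta(p-1)^2\}}{2p-2}K\Big).$$
The kernel $W=V-N$ equals $1$ on the diagonal and $1+O(p^{-1/10})$ elsewhere. The operator $N/\eta$ is a projection of rank $(p-1)^2$ that annihilates $1$ and the range of $K$. Hence $V$ is the envelope of $W$, and (1) gives
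$$t(K_3,V)-t(K_3,W)\ge\tfrac14\eta^3(p-1)^2\longrightarrow\infty .$$
A block model can therefore be uniformly close to Erdős–Rényi while its synthetic copy has arbitrarily many times more triangles.

## 5 Conclusion

Up to an error of optimal order in the latent dimension, SyNGLER overproduces triangles, and the excess bounds its spectral error. The results concern the global likelihood maximizer, fixed $r$ and $R$, and graphons bounded away from zero and infinity. They are consistent with the pattern reported by Jiang et al. (2026), but do not separate misspecification from finite-sample bias in those data. It remains open to determine the optimal dependence on $R$, the null distribution of the triangle excess, and the full list of motifs that are never underproduced.

## Impact Statement

This work is theoretical. It cautions that a synthetic network with the correct degree distribution may still overstate clustering and the separation between groups.

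# Appendix

Appendices A.1–A.4 prove the four theorems, using the lemmas in Appendix A.5. Unless stated otherwise, constants $c,C>0$ depend only on $b$ and $B$.

## A Proofs in Section 3

We use two elementary facts. First, for $\pi\in\mathcal M_r$ and $\theta=e^{\alpha+\rho/2}$, expanding the exponential gives
$$\langle f,e^\pi f\rangle=\sum_{j\ge0}\frac1{j!}\Big|\int f\theta\,z^{\otimes j}\Big|^2. \tag{2}$$
In particular, $e^\pi\succeq0$. Second,
$$e^s-ws\ge b|s|-C\qquad(s\in\mathbb R,\ w\in[b,B]). \tag{3}$$
Thus $F_W\ge-C$, and $F_W(\pi)\le2$ implies $\|\pi\|_1+\|e^\pi\|_1\le C$. Note also that $F_W(0)=1$.

### A.1 Proof of Theorem 3.1

Let $Y$ be the positive spectral part of $W_n$. Since $0\preceq Y^2\preceq W_n^2$, the kernel $G=Y^2/B^2$ is positive semidefinite with diagonal at most one. By Lemmas A.4 and A.1,
$$\langle W_n-\hat V_n,G\rangle\le C(r^{-1/2}+R^{-1})+o_p(1).$$
By Lemma A.4, the triangle excess equals $\operatorname{tr}\hat V_n^3-\operatorname{tr}W_n^3+o_p(1)$. Since $\hat V_n\succeq0$, Lemma A.2 finishes the proof. ∎

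### A.2 Proof of Theorem 3.2

The last example of Section 4 shows that a fit can create many triangles through narrow spikes. The main task is to exclude this.

Let $\gamma$ be a small absolute constant, chosen last, and put $m=\lceil r/\gamma^2\rceil$ and $\lambda=m^{-1/2}$. The constants $c,C$ in Steps 1–4 do not depend on $\gamma$. Let $\Omega$ be the unit sphere of $\mathbb R^m$ with the uniform measure. We use the Poincaré and concentration inequalities for Lipschitz functions $g$ (Ledoux, 2001):
$$\operatorname{Var}g\le\frac1{m-1}\int|\nabla g|^2,\qquad \int e^{g-\int g}\le e^{C\lambda^2\operatorname{Lip}(g)^2}. \tag{4}$$

Let $S(x,y)=\sqrt m\,x\cdot y$. It has second moment $1$, fourth moment at most $3$, and $\langle e^{sS},1\rangle\le e^{s^2/2}$. Let $U$ be $S$ clipped to $[-4,4]$, and set $W=1+U/8$. Then $U1=0$ and $\|U(x,\cdot)-U(x',\cdot)\|_2\le|x-x'|$. So $Uf$ is centered and $\|f\|_2$-Lipschitz, and (4) gives
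$$\|U\|_{\rm op}\le(m-1)^{-1/2},\qquad\|Uf\|_4\le C\lambda\|f\|_2. \tag{5}$$

Since $(|s|-4)_+\le s^2/16$, we have $\|U-S\|_2^2\le3/256$, and hence $\langle U,S\rangle\ge0.89$. By rotation invariance, the $m$ coordinate functions are eigenfunctions of $U$ with eigenvalue $\lambda\langle U,S\rangle$. The squares of the remaining eigenvalues sum to at most $3/256$. Therefore $\operatorname{tr}U^3\ge\lambda/2$, and
$$\operatorname{tr}W^3\ge1+\lambda/1024. \tag{6}$$

Let $\pi$ be any minimizer of $F_W$ over $\mathcal M_r$, and put $V=e^\pi$. Lemma A.3 applies, and in particular gives $V1=1$ and $\theta\ge c$.

**Step 1: no latent direction is large.** Let $f=t\cdot z$ with $|t|=1$. By (2), stationarity and (5),
$$c\|f\|_2^4\le\Big(\int\theta f^2\Big)^2\le\langle f,Vf\rangle=\langle f,Wf\rangle\le C\lambda\|f\|_2^2 .$$
Hence $\|f\|_2^2\le C\lambda$ and $\|L\|_2^2\le Cr\lambda^2\le C\gamma^2$.

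**Step 2: no latent direction is small.** Jensen's inequality gives $\rho\le\log\langle V,1\rangle=0$. By stationarity,
$$\langle V,\pi\rangle=\langle W,\pi\rangle=\rho+\langle U,L\rangle/8\le C\gamma .$$
The variational inequality for relative entropy gives $s\langle V,S\rangle\le\langle V,\pi\rangle+s^2/2$ for all $s>0$. So $\langle V,S\rangle\le C\sqrt\gamma$. For small $\gamma$, the kernel $G(x,y)=x\cdot y$ therefore satisfies $\langle W-V,G\rangle\ge\lambda/10$.

Apply Lemma A.1 with $\delta=0$ and let its radius tend to infinity. It shows that $\langle f,Uf\rangle\ge c\lambda^2$ for every unit vector $t$. By Hölder's inequality and (5),
$$c\lambda^2\le\|f\|_{4/3}\|Uf\|_4\le C\lambda\|f\|_1^{1/2}\|f\|_2^{3/2}.$$
Together with Step 1, this yields
$$c\sqrt\lambda\,|t|\le\|t\cdot z\|_1\le\|t\cdot z\|_2\le C\sqrt\lambda\,|t|\qquad(t\in\mathbb R^r). \tag{7}$$
Since $z$ is centered, it follows that $\|h\|_2\le C\|h\|_1$ on $\mathcal E_\pi$. The row bound in Lemma A.3 and (7) also give $|z|\le Cm^{1/4}$.

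**Step 3: the embedding is Lipschitz.** For $x,x'$ outside a null set, let $h=\pi(x,\cdot)-\pi(x',\cdot)\in\mathcal E_\pi$. By the row bound, the set $E$ on which either row is below $-M$ has measure at most $C/M$. For a large constant $M$,
$$\int_{E^c}|h|\ge\|h\|_1-\mu(E)^{1/2}\|h\|_2\ge c\|h\|_2 .$$
Using $(e^a-e^{a'})(a-a')\ge e^{\min(a,a')}(a-a')^2$ and stationarity, we obtain
$$c\|h\|_2^2\le\langle V(x,\cdot)-V(x',\cdot),h\rangle=\langle W(x,\cdot)-W(x',\cdot),h\rangle\le|x-x'|\,\|h\|_2 .$$
By (7), after a change on a null set,
$$\sqrt\lambda\,|z(x)-z(x')|+|\alpha(x)-\alpha(x')|\le C|x-x'|. \tag{8}$$

**Step 4: the fit has few triangles.** By (4) and (8), $\int e^{t\cdot z}\le e^{C\lambda|t|^2}$ and $\int e^{s\alpha}\le e^{Cs^2\lambda^2}$. For a standard Gaussian vector $\zeta$, we have $e^{q|z|^2}=\mathbb Ee^{\sqrt{2q}\,\zeta\cdot z}$. Hence, for $|s|\le c/\gamma$,
$$\langle e^{sL},1\rangle\le\int e^{C\lambda s^2|z|^2}\le(1-Cs^2\lambda^2)^{-r/2}\le C .$$
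Hölder's inequality gives $\iint e^{c|\pi-\rho|/\gamma}\le C$. For small $\gamma$, it follows that $\|V\|_4\le C$. Since $V$ has mean one, we also get $\|V-1\|_2\le\|V-e^\rho\|_2\le C\gamma$.

The function $h$ of Step 3 satisfies $\|h\|_4\le C|x-x'|$, by (8) and the subgaussian bound on $z$. So for $\|g\|_2=1$,
$$|Vg(x)-Vg(x')|\le C\big(\|V(x,\cdot)\|_4+\|V(x',\cdot)\|_4\big)|x-x'| .$$
The Poincaré inequality gives $\|(V-1)g\|_2^2=\operatorname{Var}(Vg)\le C\lambda^2$. Consequently, for small $\gamma$,
$$\operatorname{tr}V^3\le1+\|V-1\|_{\rm op}\|V-1\|_2^2\le1+C\gamma^2\lambda\le1+\lambda/2048. \tag{9}$$

**Step 5: passage to the sample.** Fix $\gamma$. By Step 2, for $R\ge Cr^{1/4}$ the embedding of a minimizer lies strictly inside the constraint ball. Its restriction to the sample, after recentering, is feasible with probability tending to one. Lemma A.4 then gives
$$F_{W_n}(\hat\pi)\le\min_{\mathcal M_r}F_W+o_p(1).$$

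Let $\nu_n$ be the empirical law of $(\xi_i,\hat z_i,\hat\alpha_i+(\hat\rho-\log w_n)/2)$. With probability tending to one, it is supported in a fixed compact set. Since $W$ is continuous, both the loss and $\operatorname{tr}\hat V_n^3$ are weakly continuous functions of $\nu_n$. By compactness, it suffices to prove (9) for any law $\nu$ on this set with uniform first marginal and loss at most $\min_{\mathcal M_r}F_W$.

Replace the embedding under $\nu$ by its conditional mean given $\xi$. This replaces the kernel $\pi$ by its conditional mean given $(\xi,\xi')$, which lies in $\mathcal M_r$. By strict convexity, the loss decreases unless the kernel is unchanged. So the kernel of $\nu$ is a minimizer on the sphere, and (9) applies. Combining (6), (9) and Lemma A.4 proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Let $V=e^\pi$ be an envelope. For a model kernel $\pi'$ of any dimension,
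$$F_W(\pi')-F_W(\pi)=\iint\big\{e^{\pi'}-e^\pi-e^\pi(\pi'-\pi)\big\}+\langle V-W,\pi'-\pi\rangle . \tag{10}$$
The last term equals $\sum_j\langle z_j',(V-W)z_j'\rangle\ge0$. The first is positive unless $\pi'=\pi$. This proves uniqueness.

For existence, let $\pi$ minimize $F_W$ over $\mathcal M_k$, as in Lemma A.3, and put $V=e^\pi$. For nonzero $f\in\mathcal E_\pi$, stationarity and (2) give
$$\langle f,Wf\rangle=\langle f,Vf\rangle\ge\Big(\int f\theta\Big)^2+\Big|\int f\theta z\Big|^2>0 .$$
The last inequality is strict because otherwise $\int f^2\theta=0$. Thus $\dim\mathcal E_\pi\le k$, and $\pi\in\mathcal M_{k-1}$.

We now use the spare coordinate, as in Burer and Monteiro (2003). For bounded $f$ and $s\ge0$, the kernel $\pi+sf\otimes f$ lies in $\mathcal M_k$. Differentiating its loss at $s=0$ gives $\langle f,(V-W)f\rangle\ge0$. Hence $V$ is an envelope. ∎

### A.4 Proof of Theorem 3.4

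**Convergence.** Put $\pi=\log V$ and $N=V-W$, and let the subscript $n$ denote restriction to the sample. After recentering, $\pi_n\in\mathcal M_{r,R}$ with probability tending to one. By Lemma A.4 and the algebraic identity (10) on $[n]$,
$$c'\|\hat\pi-\pi_n\|_2^2+\langle N_n,\hat\pi-\pi_n\rangle\le o_p(1),$$
where $c'>0$ may depend on $R$.

The law of large numbers for U-statistics gives $\langle N_n,\pi_n\rangle\to\langle N,\pi\rangle=0$ and $\|N_n1\|_2\to0$. For any $\epsilon>0$, truncating the spectral expansion of $N$ gives a bounded finite Gram kernel $N'$ with $\|N-N'\|_2\le\epsilon$. Then $N'_n\succeq0$ and $\|N_n-N_n'\|_2\le\epsilon+o_p(1)$. The kernel $\hat L(i,j)=\hat z_i\cdot\hat z_j$ is bounded and positive semidefinite, so $\langle N_n,\hat L\rangle\ge-o_p(1)$.

It follows that $\|\hat\pi-\pi_n\|_2=o_p(1)$. All the kernels are bounded, so $t(H,\hat V_n)\to t(H,V)$ in probability. Lemma A.4 gives the claimed limit.

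**Stars.** The kernels $W_s=W+sN$, $0\le s\le1$, are pointwise positive and share the degree function $d=W1$. This proves part 1. It also shows that attaching $\ell$ leaves to a vertex weights it by $d^\ell$. Put $p(s)=t(H,W_s)$.

**Cliques.** For the clique $K_q$, $q\ge2$, and $u=(u_1,\dots,u_{q-2})$, let $f_{s,u}=d^\ell\prod_iW_s(u_i,\cdot)$. Then
$$p'(s)=\binom q2\int\langle f_{s,u},Nf_{s,u}\rangle\prod_id(u_i)^\ell\prod_{i<j}W_s(u_i,u_j)\,d\mu^{q-2}(u)\ge0 .$$
Suppose $q\ge3$ and $p(1)=p(0)$. Then $p'\equiv0$, so for each $s$ we have $Nf_{s,u}=0$ for almost every $u$. Integrate out $u_2,\dots,u_{q-2}$ and subtract the cases $s=1$ and $s=0$. This gives $ND^{\ell+q-3}N=0$, where $D$ is multiplication by $d$. Since $d\ge b$, we conclude that $N=0$.

**Odd cycles.** For $C_{2q+1}$, put $M_s=D^{\ell/2}W_sD^{\ell/2}$ and $P=D^{\ell/2}ND^{\ell/2}$. Then
$$p'(s)=(2q+1)\operatorname{tr}(M_s^qPM_s^q)\ge0 .$$
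If $p(1)=p(0)$, then $PM_s^q=0$ for all $s$. The coefficient of $s^q$ is $P^{q+1}$, so again $N=0$.

Finally, (1) follows from Lemma A.2, because $\langle N,W_+^2\rangle\ge0$. ∎

### A.5 Supporting Lemmas and Proofs

**Lemma A.1.** *Let $R\ge1$ and $0\le\delta\le1$. Suppose $\pi\in\mathcal M_{r,R}$ satisfies $F_W(\pi)\le F^*+\delta$, where $F^*=\inf_{\mathcal M_{r,R}}F_W$. Put*
$$\kappa=\max\Big\{0,\ \min_{|t|=1}\langle t\cdot z,W(t\cdot z)\rangle\Big\}.$$
*Then $\kappa\le C/r$. Moreover, for every $G(x,y)=v(x)\cdot v(y)$, with $v$ taking values in the unit ball of a Euclidean space,*
$$\langle W-e^\pi,G\rangle\le C\big(\sqrt{\delta+\kappa}+R^{-1}\big).$$

*Proof.* The kernel $L$ is the double centering of $\pi$. Hence
$$\sum_j\langle z_j,Wz_j\rangle=\langle W,L\rangle\le4B\|\pi\|_1\le C,$$
which gives $\kappa\le C/r$. Put $\epsilon=\sqrt{\delta+\kappa}+R^{-1}\le C$. Set $s=c_0\epsilon$, with $c_0$ small enough that $s\le1/100$, and set $\tau=12s/R\le C\epsilon^2$.

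*Removing a coordinate.* Rotate so that $\langle z_1,Wz_1\rangle\le\kappa$, and let $\pi_0=\pi-z_1\otimes z_1$. Since $e^{\pi_0}\succeq0$,
$$\langle e^\pi,1\rangle=\sum_{j\ge0}\frac{\langle z_1^j,e^{\pi_0}z_1^j\rangle}{j!}\ge\langle e^{\pi_0},1\rangle .$$
Thus $F_W(\pi_0)\le F_W(\pi)+\kappa$, with no dependence on $R$.

*Shrinking.* Let $\pi_1=(1-\tau)\pi_0$. Convexity gives $F_W(\pi_1)\le F^*+C\epsilon^2$. The midpoint of $\pi$ and $\pi_1$ belongs to $\mathcal M_{r,R}$, since it is obtained by shrinking coordinates. Therefore
$$\|e^{\pi/2}-e^{\pi_1/2}\|_2^2=F_W(\pi)+F_W(\pi_1)-2F_W\big(\tfrac{\pi+\pi_1}2\big)\le C\epsilon^2 .$$
It follows that $\|e^{\pi_1}\|_1\le C$ and $\|e^\pi-e^{\pi_1}\|_1\le C\epsilon$.

*Adding a coordinate.* We use truncated Gaussian rounding, as in Charikar and Wirth (2004). Let $\bar v=\int v$, $v^\circ=v-\bar v$ and $\beta=\bar v\cdot v^\circ$. For a standard Gaussian vector $\zeta$, put $g=\zeta\cdot v^\circ$. Obtain $h$ by clipping $g$ to $[-\sqrt R,\sqrt R]$ and subtracting the $\mu$-mean. Define
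$$X(x,y)=h(x)h(y)+\beta(x)+\beta(y)+|\bar v|^2 .$$
The kernel $\pi_1+sX$ has $r$ centered coordinates. The squared norm of its embedding is at most
$$(\sqrt{1-\tau}\,R+2s)^2+4sR\le R^2,$$
so it lies in $\mathcal M_{r,R}$.

Each $g(x)$ has variance at most $4$, so its clipping error has second moment at most $\mathbb Eg(x)^6/R^2\le C/R^2$. Since $\int g=0$, we obtain $\mathbb EX=G+O(1/R)$ uniformly. Also $h(x)^2\le2g(x)^2+2\int g^2$, so the Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{h(x)^2/40}\le C$. Hence $\mathbb Ee^{sX}\le1+s\,\mathbb EX+Cs^2$, and
$$F^*\le\mathbb EF_W(\pi_1+sX)\le F^*+s\langle e^{\pi_1}-W,G\rangle+C\epsilon^2 .$$
Divide by $s$, and replace $e^{\pi_1}$ by $e^\pi$ using $|G|\le1$. ∎

**Lemma A.2.** *Let $V\succeq0$ and $W$ be self-adjoint Hilbert–Schmidt operators, and let $W=W_+-W_-$ be the decomposition into spectral parts. Then*
$$\operatorname{tr}V^3-\operatorname{tr}W^3\ge\tfrac14\|V-W\|_{S_3}^3-3\langle W-V,W_+^2\rangle .$$

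*Proof.* Let $\Delta=V-W_+$, with eigenpairs $(\delta_j,e_j)$. Since $W_+W_-=0$,
$$\operatorname{tr}V^3-\operatorname{tr}W^3=3\langle V-W,W_+^2\rangle+\operatorname{tr}\{(V+2W_+)\Delta^2\}+\|W_-\|_{S_3}^3 .$$
Both $V$ and $W_+$ are positive semidefinite, so $\langle e_j,(V+2W_+)e_j\rangle\ge|\delta_j|$. The middle term is therefore at least $\|\Delta\|_{S_3}^3$. Now use $V-W=\Delta+W_-$, the triangle inequality, and $(a+a')^3\le4(a^3+a'^3)$ for $a,a'\ge0$. ∎

**Lemma A.3.** *The loss $F_W$ attains its infimum over $\mathcal M_r$. Every minimizer satisfies the stationarity condition $(e^\pi-W)f=0$ for $f\in\mathcal E_\pi$. It also satisfies $\|L\|_2\le C$ and, for almost every $x$, the row bound*
$$\|\pi(x,\cdot)\|_1+\|L(x,\cdot)\|_1+|\alpha(x)|+|\rho|\le C .$$

*Proof.* First let $\pi$ be a minimizer. Stationarity follows by perturbing $z$ and $\alpha$ in bounded directions. It says that, for almost every $x$, the row $\pi(x,\cdot)$ minimizes the convex functional
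$$g\mapsto\int\{e^g-W(x,\cdot)g\}$$
over $\pi(x,\cdot)+\mathcal E_\pi$. This affine space contains the average row $\alpha+\rho$. By Jensen's inequality, the value there is at most $\|e^\pi\|_1+B\|\pi\|_1\le C$.

Now (3) bounds $\|\pi(x,\cdot)\|_1$. Averaging bounds $\rho$ and $\alpha(x)$, and hence also $\|L(x,\cdot)\|_1$. By (2),
$$\tfrac12\|L\|_2^2\le\langle e^L,1\rangle\le C\|e^\pi\|_1\le C.$$

If $\Omega$ is finite, a minimizer exists because $\mathcal M_r$ is closed and $F_W$ is coercive. In general, take increasing finite partitions that generate the $\sigma$-field. Let $\pi^{(j)}$ minimize the loss among members of $\mathcal M_r$ that are step kernels for the $j$th partition. This is the finite problem for the averaged kernel, which still takes values in $[b,B]$. By bounded martingale convergence, $F_W(\pi^{(j)})\to\inf_{\mathcal M_r}F_W$.

The bounds above apply to each $\pi^{(j)}$, and $\int|z^{(j)}|^2\le\sqrt r\,\|L^{(j)}\|_2\le C\sqrt r$. Pass to a subsequence along which $z^{(j)}$, $\alpha^{(j)}$ and $\rho^{(j)}$ converge weakly in $L^2$. Testing against product functions shows that $L^{(j)}$ converges weakly to $L(x,y)=z(x)\cdot z(y)$. The loss is convex and lower semicontinuous on $L^2$, so the limit has loss at most the infimum.

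The row bound defines a closed convex set, so it holds in the limit. After rotating and deleting coordinates that vanish almost everywhere, $t\mapsto\|t\cdot z\|_1$ is a norm. The bound $\|z(x)\cdot z\|_1\le C$ then shows that $z$ is bounded. Hence the limit belongs to $\mathcal M_r$. ∎

**Lemma A.4.** *With probability tending to one, $\hat\pi$ is bounded by a constant depending on $b,B,R$. On $[n]$,*
$$F_{W_n}(\hat\pi)\le\inf_{\mathcal M_{r,R}}F_{W_n}+o_p(1).$$
*For admissible $H$,*
$$T_H(A)=t(H,W_n)+o_p(1)=t(H,W)+o_p(1),\qquad T_H(\tilde A)=t(H,\hat V_n)+o_p(1).$$

*Proof.* Constants here may depend on $r$, $R$ and $H$. The observed edge density lies in $[bw_n/2,2Bw_n]$ with probability tending to one. On this event a likelihood maximizer exists, and stationarity in the intercept makes its mean edge probability equal to that density. Since $|\pi-\rho|\le R^2+2R$ on $\mathcal M_{r,R}$, this bounds $\hat\pi$. The same argument bounds the minimizers of $F_{W_n}$.

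Up to scaling and an additive constant, the negative log-likelihood is
$$\frac1{n^2w_n}\sum_{i\ne j}\big\{\log(1+w_ne^{\pi_{ij}})-A_{ij}\pi_{ij}\big\}.$$
Each uniformly bounded $\pi\in\mathcal M_{r,R}$ is a sum of $r+2$ products of bounded vectors. So, uniformly over such $\pi$, this expression differs from $F_{W_n}(\pi)$ by at most
$$o(1)+\frac C{n^2w_n}\max_{f,g\in\{\pm1\}^n}\big|f^\top(A-\mathbb E[A\mid\xi])g\big| .$$
Bernstein's inequality and a union bound over the $4^n$ pairs make the last term $O_p((nw_n)^{-1/2})$. This proves approximate minimality.

Given the latent variables, the variance of either normalized motif count is
$$O\Big(\sum_{J\subseteq H,\ e(J)\ge1}n^{-v(J)}w_n^{-e(J)}\Big)=o(1).$$
Its conditional mean is, up to $o(1)$, a bounded U-statistic, which concentrates at its expectation. For $A$, this expectation is $t(H,W)$, and the U-statistic differs from $t(H,W_n)$ by $O(1/n)$. For $\tilde A$, conditionally on the trained generator, the expectation is the integral of a bounded Lipschitz function against $Q_n^{\otimes v(H)}$. By Assumption 2.2, replacing $Q_n$ by the empirical law changes it by $o_p(1)$, and the result is $t(H,\hat V_n)$. ∎
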